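# DUAL DYNAMIC PROGRAMMING WITHOUT MULTIPLIERS OF BOUNDED VARIATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Nowakowski's dual verification theorem for the problem of Bolza compares a candidate only with trajectories that lift to arcs of bounded variation in the space of multipliers. We remove this restriction for normal multipliers, when the chosen branch of the cost is continuous. The dual solution is assumed to be absolutely continuous in time, locally uniformly, and to have a continuous gradient in the multiplier. If the state has dimension $n$, smoothness $C^{n-1,1}$ in the multiplier then suffices on an arbitrary comparison set, and for $n\ge2$ no lower Hölder class does. On an open comparison set, locally uniform smoothness $C^{1,1}$ suffices for all $n$, and no lower Hölder class suffices for all $n$.

## 1. INTRODUCTION

This paper concerns sufficient conditions for the problem of Bolza

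$$(1)\qquad \text{minimize } J(x,u)=\int_a^b L(t,x(t),u(t))\,dt+l(x(b))$$

under the constraints

$$(2)\qquad \dot x(t)=f(t,x(t),u(t))\quad\text{a.e.},$$

$$(3)\qquad u(t)\in U(t),$$

$$(4)\qquad x(a)=c.$$

The trajectory $x$ is absolutely continuous with values in $R^n$. The control $u$ is measurable, $U(t)\subset R^m$, and $l$ takes values in $R\cup\{+\infty\}$. Our standing hypothesis is that $f$ and $L$ are Lebesgue $\times$ Borel measurable in $(t,u)$ for each fixed state, and that for some $k_1,k_2\in L^1(a,b)$

$$(H)\qquad \begin{aligned}|L(t,x,v)-L(t,x',v)|&\le k_1(t)|x-x'|,\\ |f(t,x,v)-f(t,x',v)|&\le k_2(t)|x-x'|\end{aligned}$$

whenever $v\in U(t)$ and $x,x'\in R^n$.

A *process* on $[t_1,t_2]\subset[a,b]$ is a pair $x,u$ that satisfies (2), (3) there and makes $L(t,x(t),u(t))$ summable. It is *admissible* if $t_2=b$ and $l(x(b))<\infty$. For a set $T\subset[a,b]\times R^n$, the value function relative to $T$ is

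$$(5)\qquad S(t,x)=\inf\Big\{\int_t^bL(\tau,x(\tau),u(\tau))\,d\tau+l(x(b))\Big\},$$

where the admissible processes in question start at $(t,x)$ and have their graphs in $T$.

Building on his field theory [15], Nowakowski [16] proposed to study $S$ through a function $V(t,p)$ of the multipliers $p=(y^0,y)$, $y^0\le0$. This function satisfies $V=V_p\,p$ and the dual equation

$$(6)\qquad \max_{v\in U(t)}\{V_t+yf(t,-V_y,v)+y^0L(t,-V_y,v)\}=0.$$

The state is recovered as $-V_y$ and the cost as $V_{y^0}$.

We treat only $y^0<0$; at $y^0=0$ the cost drops out of (6). Fix such a $y^0$ and put $w(t,y)=V(t,y^0,-y^0y)/y^0$. At corresponding points,

$$(7)\qquad w_y=-V_y,\qquad w-yw_y=V_{y^0}.$$

Conversely, any $w$ gives $V(t,y^0,y)=y^0w(t,-y/y^0)$. Equation (6) becomes the case of equality in

$$(8)\qquad w_t(t,y)\ge\sup_{v\in U(t)}\{yf(t,w_y(t,y),v)-L(t,w_y(t,y),v)\}.$$

We call a function $y(t)$ a *lift* of $x(t)$ if $w_y(t,y(t))=x(t)$. It need not be continuous, bounded or measurable. We call $Z:T\to R$ a *selector* of $w$ if for every $(t,x)\in T$ there is a $y$ with

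$$(9)\qquad w_y(t,y)=x,\qquad Z(t,x)=w(t,y)-yx.$$

Thus a selector is a choice of one branch of the possibly multivalued cost.

The verification theorem [16, Theorem 3.1] asserts that a pair attaining the maximum in (6) is optimal relative to the trajectories that have a lift of bounded variation. A lifting hypothesis of the same kind occurs in Young's theory of concourses of flights [22]. The restriction is serious where $w_{yy}$ degenerates. It excludes admissible trajectories even in the example of [16] (see Example 1). Later papers, such as [9, 12], derive further sufficient conditions from a dual Hamilton–Jacobi inequality. We know of no version that admits arbitrary lifts through degenerate points.

Our aim is to remove the restriction and to find how much smoothness this requires. Let $w$ satisfy (8) almost everywhere and the time regularity condition (10) below. Let $w_y$ be continuous, and let $Z$ be a continuous selector with $Z(b,\cdot)\le l$. Theorem 3.2 gives $Z\le S$, and optimality relative to **all** admissible trajectories in $T$, in either of two cases:

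- $T$ is arbitrary, and $w(t,\cdot)$ is of class $C^{n-1,1}$;
- $T$ is open, and $w(t,\cdot)$ is of class $C^{1,1}$, locally uniformly in $t$.

For $n\ge2$ the first statement fails in every class $C^{n-1,\alpha}$, $\alpha<1$. The second fails in $C^{1,\alpha}$ when $\alpha<(n-1)/(n+1)$, so its exponent is the best one valid in all dimensions. We do not determine the best exponent for open $T$ in a fixed dimension $n\ge2$.

Both cases rest on Theorem 3.1, which trades the smoothness of $w$ against the Hausdorff dimension of the range of the lift. Its lowest case is the setting of [16], with a differentiable $w(t,\cdot)$ and lifts of bounded variation. Some condition on the branches is needed even there. The proof in [16] uses, through its Proposition 2.1(ii), that $V_{y^0}$ is a function of $(t,x)$, and the statement fails if this is simply omitted (Example 2).

The nearest results in the state space are those of Piccoli and Sussmann [18] and Garavello [10]. They allow discontinuous candidates, but they need room to perturb trajectories and differentiability outside a rectifiable set of codimension one. Here $Z$ is not assumed differentiable anywhere, and in the first case $T$ may have empty interior. In symplectic geometry, particular selectors are constructed by minimax or Floer theory. They are Lipschitz and yield subsolutions; see [1, 17] and, for a recent nonsmooth extension, [7]. Our result concerns every continuous selector, with data only measurable in time.

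The main tool is Proposition 2.1, a Morse–Sard theorem for functions that are only absolutely continuous in a parameter. Without the parameter it reduces to results of the type proved by Norton [14] and Bates [4]; see [3] for pointwise Taylor hypotheses. The idea of proving such results from the Bochnak–Łojasiewicz inequality is due to Moreira and Ruas [13]. The additional difficulty here is to compare critical points of *different* functions, which are known to be close only in the uniform norm.

## 2. LIFTS AND CRITICAL VALUES

Let $\Omega$ be relatively open in $[a,b]\times R^n$. A *cylinder* is a set $I\times B\subset\Omega$, where $I$ is a compact interval and $B$ is a closed ball. We write $B'$ for the concentric ball of half the radius. Countably many sets $I\times B'$ cover $\Omega$.

We consider functions $g:\Omega\to R$ such that for each cylinder there is a nonnegative $k\in L^1(I)$ with

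$$(10)\qquad |g(t',y)-g(t,y)|\le\int_t^{t'}k(\tau)\,d\tau,\qquad t<t'\text{ in }I,\quad y\in B.$$

Every locally Lipschitz function has this property. Put

$$D_tg(t,y)=\liminf_{t'\downarrow t}\frac{g(t',y)-g(t,y)}{t'-t}.$$

For $C\subset R$, let $|C|$ denote outer Lebesgue measure. Let $\mathcal H^s$ denote Hausdorff measure, defined by sums of $s$th powers of diameters.

A function $\varphi$ has an *$O(r^s)$ expansion* at $y$ if there are a polynomial $Q$ and a number $\varepsilon>0$ such that

$$|\varphi(\eta)-Q(\eta)|\le\varepsilon|\eta-y|^s$$

in a neighborhood of $y$. It has an *$o(r^s)$ expansion* if one $Q$ works for every $\varepsilon>0$, with a neighborhood depending on $\varepsilon$. In both cases we may take $\deg Q\le s$.

Let $A\subset[a,b]$, and let $y:A\to R^n$ have its graph in $\Omega$. We say that $y$ is *tame* for $g$ if $A$ is a countable union of sets $A_i$, each with one of the following properties.

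(a) For some $s\ge1$, $\mathcal H^s(y(A_i))<\infty$, and $g(t,\cdot)$ has an $o(r^s)$ expansion at $y(t)$ for every $t\in A_i$.

(b) For some $s>1$, $\mathcal H^s(y(A_i))=0$, and $g(t,\cdot)$ has an $O(r^s)$ expansion at $y(t)$ for every $t\in A_i$.

(c) $n\ge2$, and $g(t,\cdot)$ has an $O(r^n)$ expansion at $y(t)$ for every $t\in A_i$.

The sets need not be measurable, and the expansions need not be uniform in $t$.

We shall use the following inequality of Bochnak and Łojasiewicz [5]. For a polynomial $Q$ and a point $y$,

$$(11)\qquad |Q(\eta)-Q(y)|\le2|\eta-y|\,|\nabla Q(\eta)|\quad\text{for all }\eta\text{ near }y.$$

Indeed, otherwise the curve selection lemma gives an analytic arc $\eta(r)$ with $\eta(0)=y$ on which (11) fails for small $r>0$. Let $i$ and $j$ be the orders of vanishing of $Q(\eta(r))-Q(y)$ and $\eta(r)-y$. Then $i\ge j$. By the chain rule, the lower limit of $|\eta-y||\nabla Q(\eta)|/|Q(\eta)-Q(y)|$ along the arc is at least $i/j\ge1$, a contradiction.

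**Proposition 2.1.** *Let $g$ satisfy (10), and let $y:A\to R^n$ be tame for $g$. Suppose that $g_y(t,y(t))=0$ for all $t\in A$, and that $D_tg(t,y(t))\ge0$ for all $t\in A$ outside a null set $N$. If $h(t)=g(t,y(t))$ is strictly decreasing on $A$, then $|h(A)|=0$.*

*Proof.* By countable subadditivity, we may assume that the graph of $y$ lies in one set $I\times B'$ and that $A$ itself has one of the properties (a)–(c). In case (c) put $s=n$. Let $\theta$ be a primitive of $1+k$ on $I$.

*Step 1: the level as a parameter.* Let $C=h(A)$. For $z\in C$, let $t_z$ be the point of $A$ with $h(t_z)=z$, and put $y_z=y(t_z)$ and $\mu(z)=\theta(t_z)$. The function $\mu$ is bounded and decreasing. It extends to a monotone function on $R$, which has a finite derivative almost everywhere.

Consider the set of $z\in C$ for which $t_z\in N$ and $\mu'(z)$ exists and is nonzero. It is a countable union of sets on each of which $|z-z'|\le j|\mu(z)-\mu(z')|$ for some $j$. Each of these is a Lipschitz image of a subset of the null set $\theta(N\cap I)$, and so is null. Hence, for almost every $z\in C$, the derivative $\mu'(z)$ is finite and either $\mu'(z)=0$ or $t_z\notin N$.

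For each such $z$ there is an integer $K\ge1$ such that

$$(12)\qquad 0<\mu(z')-\mu(z)\le K(z-z'),\qquad g(t_{z'},y_z)\ge z-\tfrac12(z-z')$$

for all $z'\in C$ with $z-1/K<z'<z$. The first relation follows from the finiteness of $\mu'(z)$. If $\mu'(z)=0$, the second follows from (10). If $t_z\notin N$, it follows from $D_tg(t_z,y_z)\ge0$, because $0<t_{z'}-t_z\le\mu(z')-\mu(z)=O(z-z')$.

It therefore suffices to prove that $|D|=0$ whenever $D\subset C$ is a set such that (12) holds, with one $K$, for all $z'<z$ in $D$.

*Step 2: comparison of two critical points.* For $z\in D$, let $Q_z$ be the polynomial of degree at most $s$ in the expansion of $g(t_z,\cdot)$ at $y_z$. In each of the cases (a)–(c),

$$Q_z(y_z)=z,\qquad \nabla Q_z(y_z)=0.$$

Let $\varepsilon>0$, and let $\delta>0$ be less than the radius of $B'$. Denote by $D(\varepsilon,\delta)$ the set of $z\in D$ such that, for $|\eta-y_z|\le\delta$,

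$$(13)\qquad |g(t_z,\eta)-Q_z(\eta)|\le\varepsilon|\eta-y_z|^s,\qquad |Q_z(\eta)-z|\le2|\eta-y_z||\nabla Q_z(\eta)|.$$

By equivalence of norms and scaling, there is an $M=M(n,s)\ge1$ such that

$$|\nabla Q(y)|\le\frac M\rho\max_{|\eta-y|\le\rho}|Q(\eta)|$$

for all $y$, all $\rho>0$ and all polynomials $Q$ of degree at most $s$. Put $\lambda=8MK$ and $\Gamma=4(1+(2\lambda)^s)$. We claim that

$$(14)\qquad |z-z'|\le\Gamma\varepsilon|y_z-y_{z'}|^s\quad\text{if } z,z'\in D(\varepsilon,\delta)\text{ and }|y_z-y_{z'}|\le\frac{\delta}{2\lambda}.$$

Let $\Delta=z-z'>0$ and $r=|y_z-y_{z'}|$. By (12), and by (13) for $z'$,

$$(15)\qquad \frac\Delta2\le g(t_{z'},y_z)-z'\le2r|\nabla Q_{z'}(y_z)|+\varepsilon r^s.$$

In particular $r>0$. Every point of the ball $|\eta-y_z|\le\lambda r$ is within $2\lambda r\le\delta$ of both $y_z$ and $y_{z'}$. On this ball, (10), (12) and (13) give

$$|Q_{z'}-Q_z|\le K\Delta+2\varepsilon(2\lambda r)^s.$$

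Since $\nabla Q_z(y_z)=0$, it follows that

$$2r|\nabla Q_{z'}(y_z)|\le\frac{2M}{\lambda}\big(K\Delta+2\varepsilon(2\lambda r)^s\big)\le\frac\Delta4+\varepsilon(2\lambda r)^s.$$

Substitution in (15) proves (14).

*Step 3: covering.* Cover $y(A)$ by sets of diameter at most $\delta/(2\lambda)$ and apply (14) to each of them. This gives

$$|D(\varepsilon,\delta)|\le\Gamma\varepsilon\,\mathcal H^s(y(A)).$$

In case (a), fix $\varepsilon$. By (11), the sets $D(\varepsilon,1/j)$ increase to $D$. Outer Lebesgue measure is continuous along increasing sequences of arbitrary sets, so $|D|\le\Gamma\varepsilon\mathcal H^s(y(A))$. Now let $\varepsilon\to0$.

In case (b), $D$ is the union of the null sets $D(j,1/j)$.

In case (c), split each $D(j,1/j)$ into finitely many parts on which $y_z$ ranges over a set of diameter at most $1/(2\lambda j)$. On such a part, (14) shows that $z=\phi(y_z)$, where

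$$|\phi(y)-\phi(y')|\le\Gamma j|y-y'|^n.$$

Extend $\phi$, with the same inequality, to the compact closure $Y$ of its domain. We show that $|\phi(Y)|=0$.

The points of $Y$ that are not Lebesgue density points form an $\mathcal H^n$-null set, so their image is null. Let $y$ be a density point and $q$ a positive integer. If $y'\in Y$ and $r=|y'-y|$ is small, every point of the segment $[y,y']$ lies within $r/q$ of $Y$. Thus $y$ and $y'$ are joined in $Y$ by a chain of $q$ steps of length at most $3r/q$, and

$$|\phi(y')-\phi(y)|\le\Gamma j\,3^nq^{1-n}r^n.$$

As $n\ge2$, this means that $\phi(y')-\phi(y)=o(|y'-y|^n)$ at each density point. Since $\mathcal H^n(Y)<\infty$, the covering argument of case (a) shows that the density points also have null image. ∎

A real function $h$ on $[t_1,t_2]$ will be said to have *no downward jumps* if

$$(16)\qquad \limsup_{\tau\uparrow t}h(\tau)\le h(t)\quad(t>t_1),\qquad h(t)\le\limsup_{\tau\downarrow t}h(\tau)\quad(t<t_2).$$

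Similar conditions appear in [10, 18]. The next lemma is a form of a classical argument of Zygmund; see [19].

**Lemma 2.2.** *Suppose that $h$ satisfies (16), and that $|h(A)|=0$ for every set $A$ on which $h$ is strictly decreasing. Then $h$ is nondecreasing.*

*Proof.* Suppose $t'<t''$ and $h(t')>h(t'')$. For $z\in(h(t''),h(t'))$ put

$$t_z=\sup\{t\in[t',t'']:h(t)\ge z\}.$$

The first inequality in (16) gives $h(t_z)\ge z$, so $t_z<t''$. Since $h<z$ on $(t_z,t'']$, the second gives $h(t_z)=z$. The map $z\mapsto t_z$ is therefore injective, and it is nonincreasing. Thus $h$ is strictly decreasing on the set of all $t_z$ and maps this set onto an interval, a contradiction. ∎

We call $w:\Omega\to R$ a *dual subsolution* if it satisfies (10), the gradient $w_y$ exists and is continuous on $\Omega$, and (8) holds at almost every point of $\Omega$. The graph of a lift might lie entirely in the exceptional null set. The following lemma shows that this does no harm.

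**Lemma 2.3.** *Let $w$ be a dual subsolution and $x,u$ a process. Every lift $y$ of $x$ satisfies*

$$(17)\qquad D_tw(t,y(t))\ge y(t)\dot x(t)-L(t,x(t),u(t))$$

*for almost every $t$.*

*Proof.* Write $L[\tau]=L(\tau,x(\tau),u(\tau))$. Take a cylinder $I\times B$ over the interval of the process, and $t<t'$ in $I$. Use (8) with $v=u(\tau)$, then (H) and Fubini's theorem. For almost every $\eta\in B$ we obtain

$$w(t',\eta)-w(t,\eta)\ge\int_t^{t'}\Big(\eta\dot x(\tau)-L[\tau]-\big(k_1(\tau)+|\eta|k_2(\tau)\big)\,|w_y(\tau,\eta)-x(\tau)|\Big)d\tau.$$

Both sides are continuous in $\eta$, so the inequality holds for every $\eta\in B$.

Let $t$ be an interior Lebesgue point of $\dot x$, $L[\cdot]$, $k_1$ and $k_2$, and take $\eta=y(t)$. Then $w_y(\tau,\eta)-x(\tau)\to0$ as $\tau\to t$. Dividing by $t'-t$ and letting $t'\downarrow t$ gives (17). ∎

Let $x,u$ be a process on $[t_1,t_2]$. By (H), for every $\xi\in R^n$ the same control defines a process $x_\xi,u$ with $x_\xi(t_1)=\xi$. With $\kappa=\exp\int_a^bk_2$, Gronwall's inequality gives

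$$(18)\qquad \kappa^{-1}|\xi-\xi'|\le|x_\xi(t)-x_{\xi'}(t)|\le\kappa|\xi-\xi'|.$$

Perturbation of this kind is used in [10, 18] to control intersections with a singular set. We use it to control the size of the set of all lifts. The covering argument is that of Eilenberg's inequality [8, 2.10.25], with time scaled as the square of length.

**Proposition 2.4.** *Let $w$ be a dual subsolution. Suppose that on each cylinder $w_y$ is Lipschitz in $y$, uniformly in $t$. Then for almost every $\xi$ in the ball $\Xi=\{|\xi-x(t_1)|\le1\}$, every lift of $x_\xi$ is tame for $w$.*

*Proof.* Fix a cylinder $I\times B$ with $I\subset[t_1,t_2]$. Let $\Lambda$ be the Lipschitz constant of $w_y$ on it, and let $\theta$ be a primitive of $1+k+|\dot x|+\kappa k_2$. Then

$$|x_\xi(t)-x_\xi(t')|\le|\theta(t)-\theta(t')|,\qquad \xi\in\Xi,\quad t,t'\in I.$$

Let $r>0$ be less than both $1$ and the radius of $B'$. Suppose $|\theta(t)-\theta(t')|\le r^2$. The function $\varphi=w(t',\cdot)-w(t,\cdot)$ is bounded by $r^2$ on $B$, and its gradient has Lipschitz constant $2\Lambda$. Taylor's formula on a segment of length $r$ gives $|\nabla\varphi|\le(2+\Lambda)r$ on $B'$.

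In the coordinates $(\theta(t),y)$, call the product of an interval of length $r^2$ and a cube of side $r$ an *$r$-box*. Suppose that points $(t,y)$ and $(t',y')$ of $I\times B'$ lie in one $r$-box, and that

$$w_y(t,y)=x_\xi(t),\qquad w_y(t',y')=x_{\xi'}(t'),\qquad \xi,\xi'\in\Xi.$$

By (18) and the preceding estimates,

$$(19)\qquad |\xi-\xi'|\le\kappa\big((2+\Lambda)r+\Lambda\sqrt n\,r+r^2\big)\le C_1r,$$

with $C_1$ independent of $r$.

For a Borel set $\Sigma\subset I\times B'$, let $\nu(\Sigma)$ be its Lebesgue measure in the coordinates $(\theta(t),y)$, and put

$$Y_\Sigma(\xi)=\{y:\ (t,y)\in\Sigma\text{ and }w_y(t,y)=x_\xi(t)\text{ for some }t\}.$$

For large $j$, cover $\Sigma$ by $r_i$-boxes with $r_i\le1/j$ and $\sum r_i^{n+2}\le\nu(\Sigma)+1/j$. By (19), the points $\xi\in\Xi$ for which the $i$th box contributes to $Y_\Sigma(\xi)$ lie in a ball $B_i$ of radius $C_1r_i$. Put $\chi_j=\sum_i nr_i^2\mathbf 1_{B_i}$. Then

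$$\mathcal H^2(Y_\Sigma(\xi))\le\liminf_j\chi_j(\xi)\quad(\xi\in\Xi),\qquad \int\chi_j\,d\xi\le C_2\big(\nu(\Sigma)+1/j\big).$$

By Fatou's lemma, $\mathcal H^2(Y_\Sigma(\xi))$ is finite for almost every $\xi\in\Xi$. If $\nu(\Sigma)=0$, it is zero for almost every $\xi\in\Xi$.

Let $\Sigma_0$ be the Borel set of $(t,y)\in I\times B'$ at which $w_y(t,\cdot)$ is not differentiable, and let $\Sigma_1$ be its complement in $I\times B'$. The theorems of Rademacher and Fubini give $\nu(\Sigma_0)=0$. The function $w(t,\cdot)$ has an $O(r^2)$ expansion at the points of $\Sigma_0$ and an $o(r^2)$ expansion at the points of $\Sigma_1$.

Hence, for almost every $\xi$ and every lift of $x_\xi$, the times spent in $\Sigma_0$ satisfy (b) and the times spent in $\Sigma_1$ satisfy (a), both with $s=2$. A countable family of cylinders completes the proof. ∎

## 3. A VERIFICATION THEOREM AND ITS SHARPNESS

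We first decide when the dual inequality can be integrated along a single trajectory. Hypothesis (H) is not needed for this.

**Theorem 3.1.** *Let $w:\Omega\to R$ satisfy (10). Let $x,u$ be a process on $[t_1,t_2]$, let $\sigma:[t_1,t_2]\to R$, and put*

$$W(t)=\sigma(t)-\int_t^{t_2}L(\tau,x(\tau),u(\tau))\,d\tau.$$

*Let $E\subset[t_1,t_2]$ satisfy $|W([t_1,t_2]\setminus E)|=0$, as is the case when its complement is countable. Suppose that $y:E\to R^n$ is tame for $w$, that*

$$w_y(t,y(t))=x(t),\qquad \sigma(t)=w(t,y(t))-y(t)x(t),\qquad t\in E,$$

*and that (17) holds for almost every $t\in E$. Then $W$ is nondecreasing if and only if $\sigma$ has no downward jumps.*

*If, in addition, $\sigma$ is continuous, and for almost every $t\in E$ the derivative $w_t(t,y(t))$ exists and satisfies*

$$(20)\qquad w_t(t,y(t))=y(t)f(t,x(t),u(t))-L(t,x(t),u(t)),$$

*then $W$ is constant.*

*Proof.* The difference $W-\sigma$ is continuous, so (16) holds for $W$ exactly when it holds for $\sigma$. Every nondecreasing function satisfies (16). This proves necessity.

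For sufficiency, define on the part of $\Omega$ over $[t_1,t_2]$

$$g(t,\eta)=w(t,\eta)-\eta x(t)-\int_t^{t_2}L(\tau,x(\tau),u(\tau))\,d\tau.$$

This function satisfies (10). It differs from $w$ by an affine function of $\eta$, so $y$ is tame for $g$. For $t\in E$ we have $g(t,y(t))=W(t)$ and $g_y(t,y(t))=0$. By (17), $D_tg(t,y(t))\ge0$ for almost every $t\in E$.

If $W$ is strictly decreasing on a set $A$, Proposition 2.1 gives $|W(A\cap E)|=0$. By hypothesis, $|W(A\setminus E)|=0$. Lemma 2.2 now shows that $W$ is nondecreasing.

Under the additional assumptions, the same argument applies to $-g$ and $-W$. ∎

*Remarks to Theorem 3.1.* (i) Suppose a lift has finite $s$-variation, $s\ge1$, meaning that the sums $\sum|y(\tau_{i+1})-y(\tau_i)|^s$ over partitions are bounded. Its range is then a $1/s$-Hölder image of a bounded subset of $R$, and so has finite $\mathcal H^s$ measure. Such a lift is tame if $w(t,\cdot)$ has $o(r^s)$ expansions along it.

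(ii) For $s=1$ this asks only for bounded variation of the lift and existence of $w_y$ along it, as in [16]. Suppose moreover that $w$ is locally Lipschitz and that $y$ is absolutely continuous on $[t_1,t_2]$, with graph in $\Omega$. Then $\sigma=w(\cdot,y)-yx$ is absolutely continuous, (16) is automatic, and $E$ may be any set of full measure.

We now come to the main result.

**Theorem 3.2.** *Let $w$ be a dual subsolution. Let $Z$ be a continuous selector of $w$ on a set $T\subset[a,b]\times R^n$, with $Z(b,x)\le l(x)$ whenever $(b,x)\in T$. Assume one of the following conditions.*

(I) *For every $t$, the function $w(t,\cdot)$ is locally of class $C^{n-1,1}$.*

(II) *The set $T\cap((a,b)\times R^n)$ is open, and on each cylinder $w_y$ is Lipschitz in $y$, uniformly in $t$.*

*Then, for every process on $[t_1,t_2]$ whose graph lies in $T$,*

$$(21)\qquad Z(t_1,x(t_1))\le\int_{t_1}^{t_2}L(t,x(t),u(t))\,dt+Z(t_2,x(t_2)).$$

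*In particular, $Z\le S$ on $T$.*

*Further, let $\bar x,\bar u$ be an admissible process on $[a,b]$ with graph in $T$, such that $\bar x(a)=c$ and $Z(b,\bar x(b))=l(\bar x(b))$. Suppose that a function $\bar y$ satisfies (9) along $\bar x$, and that $\bar x,\bar u,\bar y$ satisfy (20) almost everywhere. In case (II), suppose also that $\bar y$ is tame, for example of bounded variation. Then $\bar x,\bar u$ solves (1)–(4) relative to all admissible processes with graphs in $T$, and $S(t,\bar x(t))=Z(t,\bar x(t))$ for every $t\in[a,b]$.*

*Proof.* Assume (I). Every lift is then tame. For $n\ge2$ this follows from (c) and Taylor's formula. For $n=1$ it follows from (a) with $s=1$, after splitting the range into bounded parts.

Given a process in $T$, choose for each $t$ any $y(t)$ that satisfies (9) at $(t,x(t))$. Lemma 2.3 gives (17). The function $\sigma(t)=Z(t,x(t))$ is continuous, so Theorem 3.1 gives (21).

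Assume (II), and first let $a<t_1<t_2<b$. By (18), the graph of $x_\xi$ lies in $T$ for all $\xi$ near $x(t_1)$. By Proposition 2.4, for almost every such $\xi$ all lifts of $x_\xi$ are tame. The preceding argument then gives (21) for $x_\xi,u$. Let $\xi\to x(t_1)$ through these values. By (H), (18) and the continuity of $Z$, we obtain (21) for $x,u$. The cases $t_1=a$ and $t_2=b$ follow by continuity.

Taking $t_2=b$ and using the boundary inequality, we get $Z\le S$.

Finally, $\bar y$ is tame in both cases. The last part of Theorem 3.1 gives

$$Z(t,\bar x(t))=\int_t^bL(\tau,\bar x(\tau),\bar u(\tau))\,d\tau+l(\bar x(b))\ge S(t,\bar x(t)).$$

Since $Z\le S$, equality holds. At $t=a$ this is the asserted optimality. ∎

When $V_{y^0}$ is a function of $(t,x)$ on a compact set of multipliers, continuity is automatic.

**Corollary 3.3.** *Let $w$ be a dual subsolution satisfying (I). Let $P\subset\Omega$ be compact, and put*

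$$T=\{(t,w_y(t,y)):(t,y)\in P\}.$$

*Suppose that on $P$ the quantity $w-yw_y$ depends only on $(t,w_y)$, and that it equals $l(w_y)$ when $t=b$. If an admissible process starting at $(a,c)$ has a lift with graph in $P$ that satisfies (20) almost everywhere, then it is optimal relative to all admissible processes in $T$.*

*Proof.* Write $w-yw_y=Z(t,w_y)$ on $P$. The map $(t,y)\mapsto(t,w_y(t,y))$ from the compact set $P$ onto $T$ is continuous, and hence is a quotient map. Therefore $Z$ is continuous, and Theorem 3.2 applies. ∎

*Remarks to Theorem 3.2.* (i) For $n=1$, condition (I) holds for every dual subsolution.

(ii) In case (I), Theorem 3.1 also settles the discontinuous case. An arbitrary selector satisfies (21) for all processes in $T$ if and only if it has no downward jumps along any of them.

(iii) The selector may be assembled from countably many dual subsolutions, all satisfying (I) or all satisfying (II). Inequality (21) remains valid, with no condition on the sets where the different pieces are used. One splits the set $A$ in the proof of Theorem 3.1 according to the piece and applies Proposition 2.1 to each part.

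(iv) The definition of a dual feedback control in [16] requires every admissible trajectory in $T$ to have a lift of bounded variation. Under the hypotheses of Theorem 3.2 this is unnecessary. If a feedback $u(t,y)$ produces a triple $\bar x$, $\bar u=u(\cdot,\bar y)$, $\bar y$ as in the theorem, the resulting pair is optimal in $T$.

We finish with four examples. The first shows that bounded variation excludes ordinary trajectories, and the second that a condition on the branches is needed. The last two concern smoothness.

**Example 1.** On $[0,\pi]$, the example of [16] has $f=u$, $L=\frac12(u^2-x^2)$, $U=[-1,1]$ and the constraint $x(\pi)=0$. Its dual function is $w=\frac12y^2\tan t$, $t\ne\pi/2$. Let $x(0)=0$. At times other than $0,\pi/2,\pi$, the only lift of $x$ is $y=x\cot t$.

The trajectory equal to $\frac t2\sin\log t$ on $(0,1]$ and to zero elsewhere is admissible. Its lift has infinite variation, so the theorem of [16] does not compare it with the candidate $x=0$.

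Theorem 3.1 applies to every admissible trajectory, with $E=[0,\pi]\setminus\{0,\pi/2,\pi\}$. Indeed, $w_t=\frac12(y^2+x^2)\ge yu-L$. Also $\sigma=-\frac12x^2\cot t$ extends continuously by zero to both endpoints, since $|x(t)|\le\min(t,\pi-t)$. We recover the classical inequality $J\ge0$ for all admissible pairs.

**Example 2.** Let $n=m=1$, $[a,b]=[0,1]$, $c=0$, $f=u$, $L=u^2/2$ and $U=[-2,2]$. Choose a smooth $\varphi$ equal to $1$ on $[-2,-1]$ and to $0$ on $[1,2]$. Put

$$l(x)=\varphi(x)-\tfrac12x^2,\qquad w(t,y)=\varphi(y)+\tfrac12ty^2\quad(1<|y|<2).$$

Then $w$ is smooth and Lipschitz, equality holds in (8), and $w-yw_y=l(w_y)$ at $t=1$.

The controls $u=3/2$ and $u=-3/2$ both have constant lifts $y=u$ satisfying (20). Read literally, [16, Theorem 3.1] would make each optimal relative to the other. Their costs, however, are $0$ and $1$. The two lifts start on different branches above $(0,0)$.

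The remaining two examples share one problem. Let $m=n\ge2$, $[a,b]=[0,2]$, $c=0$ and $U=R^n$. Let $\beta$ be the indicator function of $[0,1]$, and put

$$f=\beta(t)u,\qquad L=\tfrac12\beta(t)|u|^2,\qquad l(x)=-\tfrac32|x|^2.$$

A constant control $v$ has trajectory $\min(t,1)v$ and cost $-|v|^2$. For any $w_1\in C^1(R^n)$ that equals $\frac12|y|^2$ on the unit ball, the function

$$w(t,y)=w_1(y)-\tfrac12\max(1-t,0)|y|^2$$

is a dual subsolution, with equality in (8) for $t\ne1$.

Let $G$ be a subset of the open unit ball that contains $0$ and at least one other point. Put

$$T=\{(t,\min(t,1)v):0\le t\le2,\ v\in G\}.$$

Define $Z$ on $T$ by $Z(0,0)=0$ and

$$Z(t,x)=-\frac{|x|^2}{2t}\quad(0<t\le1),\qquad Z(t,x)=-\big(t-\tfrac12\big)|x|^2\quad(1\le t\le2).$$

Then $Z$ is continuous on $T$, and $Z(2,\cdot)=l$. For $t\le1$, relations (9) hold with $y=v$. For $t>1$ they can be satisfied provided that

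$$(22)\qquad y\mapsto z+vy\ \text{ is tangent to } w_1 \text{ at some point, whenever } v\in G,\ -\tfrac32|v|^2\le z\le-\tfrac12|v|^2.$$

Here tangency means equality of the values and of the gradients.

If (22) holds, the triple $\bar x=0$, $\bar u=0$, $\bar y=0$ satisfies every hypothesis of Theorem 3.2 other than (I) and (II). It is not optimal in $T$, since every nonzero $v\in G$ has negative cost. It remains to obtain (22) with $w_1$ as smooth as possible.

**Example 3.** Let $1<s<n$, and write $s=j+\alpha$ with $j$ an integer and $0<\alpha\le1$. We use a function of Whitney's type [21], constructed as in Hajłasz [11].

By Assouad [2, §4], there are a map $\gamma:[0,1]\to R^n$ and a constant $C$ such that

$$C^{-1}|\tau-\tau'|^{1/s}\le|\gamma(\tau)-\gamma(\tau')|\le C|\tau-\tau'|^{1/s}.$$

Translate this arc into $\{|y|>2\}$. Take $G=\{0,e\}$ with $0<|e|<1$, and define $\omega(\gamma(\tau))=-(\tau+\frac12)|e|^2$. Then $|\omega(y)-\omega(y')|\le C^s|y-y'|^s$ on the arc. By Whitney's extension theorem [20, Chapter VI], $\omega$ extends to a function of class $C^{j,\alpha}$ on $R^n$ whose derivatives of orders $1,\dots,j$ vanish on the arc.

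Using a smooth cutoff, choose $w_1\in C^{j,\alpha}_{\rm loc}$ equal to $\frac12|y|^2$ for $|y|\le1$ and to $\omega(y)+ey$ for $|y|\ge2$. Then (22) holds. Taking $s=n-1+\alpha$, we see that (I) cannot be weakened to $C^{n-1,\alpha}$ for any $\alpha<1$.

On $[1,2]$, the lift $\gamma(t-1)$ of $x=e$ is Hölder continuous, and its range has finite $\mathcal H^s$ measure. The corresponding $W$ is continuous and strictly decreasing. Thus, for $1<s<n$, one cannot replace $o$ by $O$ in (a), nor zero measure by finite measure in (b).

**Example 4.** Let $0<\alpha<(n-1)/(n+1)$, and let $G$ be the open unit ball. Then $T\cap((0,2)\times R^n)$ is open. We need a $C^{1,\alpha}$ function with an open set of tangent planes. Buczolich [6] found a $C^1$ function with this property for $n=2$. We give a direct construction with the required exponent.

Let $F=[-1,1]^n$, and let $\mathcal B$ be the set of affine functions $\ell(y)=z+vy$ with $|z|\le1$ and $v\in F$. Take a large integer $M$ and put $\rho=1/(2M)$, so that $n\rho^\alpha\le4$. Divide $F$ into $M^n$ cubes of side $4\rho$. Number their centers $y_j$ so that consecutive cubes share a face.

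Choose $O(\rho^{-n\alpha})$ vectors $v^*$ such that every $v\in F$ satisfies $|v-v^*|_\infty\le\rho^\alpha/4$ for one of them. To each $v^*$ assign its own block of $\lceil4\rho^{-1-\alpha}\rceil+1$ consecutive indices. There are enough indices for large $M$, because $n\alpha+1+\alpha<n$. Within the block put $\ell_j(y)=z_j+v^*y$, where $z_j$ increases from $-2$ to $2$ in steps of at most $\rho^{1+\alpha}$. For unused indices put $\ell_j=0$.

Given $\ell(y)=z+vy$ in $\mathcal B$, choose the corresponding $v^*$. Along its block, consider the numbers

$$(\ell-\ell_j)(y_j)=z-z_j+(v-v^*)y_j.$$

The first is nonnegative, the last is nonpositive, and consecutive ones differ by at most $2\rho^{1+\alpha}$. One of them therefore has absolute value at most $\rho^{1+\alpha}$. For that $j$,

$$(23)\qquad \ell'(y)=\rho^{-1-\alpha}(\ell-\ell_j)(y_j+\rho y)\quad\text{belongs to }\mathcal B.$$

Choose a smooth $\psi_0$, supported in the interior of $F$, that equals $\ell_j$ on each of the disjoint cubes $y_j+\rho F$. Define

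$$\psi_{i+1}(y)=\rho^{1+\alpha}\sum_j\psi_i\Big(\frac{y-y_j}{\rho}\Big),\qquad w_0=\sum_{i\ge0}\psi_i.$$

The terms in the sum over $j$ have disjoint supports, so $\|D^q\psi_i\|_\infty\le C\rho^{i(1+\alpha-q)}$ for $q=0,1,2$. Hence $w_0\in C^1$ and

$$|\nabla w_0(y)-\nabla w_0(y')|\le2C\sum_i\min\big(\rho^{i\alpha},\rho^{i(\alpha-1)}|y-y'|\big)\le C'|y-y'|^\alpha.$$

With $j$ and $\ell'$ as in (23),

$$(w_0-\ell)(y_j+\rho y)=\rho^{1+\alpha}(w_0-\ell')(y),\qquad y\in F.$$

Iteration gives nested cubes of side $2\rho^i$ on which $w_0-\ell=O(\rho^{i(1+\alpha)})$ and $\nabla(w_0-\ell)=O(\rho^{i\alpha})$. At their common point, $\ell$ is tangent to $w_0$. Thus every member of $\mathcal B$ is tangent to $w_0$ at a point of $F$.

Finally, choose $y^*$ so that $y^*+F\subset\{|y|>2\}$. Let $w_1\in C^{1,\alpha}$ equal $\frac12|y|^2$ for $|y|\le1$ and $(2+|y^*|)\,w_0(y-y^*)$ for $|y|\ge2$. Every affine function in (22) has the form $(2+|y^*|)\,\ell(y-y^*)$ with $\ell\in\mathcal B$, so (22) holds.

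Consequently, for each $\alpha\in(0,1)$, case (II) of Theorem 3.2 becomes false in all dimensions $n>(1+\alpha)/(1-\alpha)$ if the Lipschitz condition on $w_y$ is replaced by a Hölder condition with exponent $\alpha$.
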